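# Critical Pool Sizes for Degeneracy in Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degeneracy of user interest is usually attributed to reinforcement. We ask whether a recommender system can produce it in a user whose interest in every item reverts to neutral. We work in the click model of Jiang et al. (2019), with a system that adds noise to the true interests and serves the top item. We prove that there is a critical pool size, given by an explicit recursion. Up to this size the user is stable, and beyond it the interest vector diverges in probability. For logistic clicks, uniform noise of any width fails as soon as there are three items, while Gaussian noise of any variance stabilizes every finite pool. More generally, if the equilibrium law of one interest has tails like $e^{-c|\mu|^p}$ with $p>1$, bounded noise that does more than break ties stabilizes pools of up to exactly $\lceil p\rceil$ items.

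## 1 Introduction

Jiang et al. (2019) model an echo chamber as the divergence of a user's interests. They take the view that the user's own dynamics decide whether this happens, and that the recommender system affects only the speed. To reduce the speed they suggest random exploration and a large candidate pool, and they study exploration by adding uniform noise to an oracle's scores.

Their simulation contains a second kind of item, which they do not analyze separately. A click changes the interest in item $a$ by an amount $\delta(a)$ drawn from a symmetric interval. When $\delta(a)<0$, clicks satiate the user, and the interest is pulled back to zero. Suppose that all items are of this kind, so that the user has no tendency to diverge. *Can the recommender system alone make this user degenerate, and how much exploration prevents it?*

The amount of noise turns out to be almost irrelevant. What matters is the tail of the noise and the number of items, and additional items are harmful. A disliked item recovers only when it is served, and it is served only when all its competitors score badly at once. Noise also helps those competitors to recover, so each additional competitor lengthens the wait.

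We turn this mechanism into a necessary and sufficient condition for stability (Theorem 2). We then evaluate the condition for bounded, Gaussian and intermediate noise (Theorem 3).

## 2 Related Work

Khritankov and Pilkevich (2021) study the same click model with reinforcing items. Assuming that the served set is eventually constant, they show that bounded noise in the user's interest does not remove the feedback loop, while random resets limit it. In Kalimeris et al. (2021) and Dean and Morgenstern (2022), recommended content pulls a preference vector toward itself. In our setting the system cannot alter the path of any interest. It only decides which path advances.

Peres, Popov and Sousi (2013) show that such decisions can change the recurrence of mean-zero random walks. Updating the extreme coordinate is also the rule of the Bak–Sneppen model and of rank-driven processes (Bak and Sneppen 1993; Grinfeld, Knight and Wade 2012).

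The closest idea comes from trap models (Bouchaud 1992) and the finite-temperature Bak–Sneppen model (Head 2000). There, stationarity is lost when the holding time of a trap outweighs its rarity, and we borrow this principle. Those models select coordinate $i$ with probability proportional to $e^{-\beta x_i}$. For independent reversible coordinates with equilibrium $\pi$, this rule has the reversible measure $\prod_i\pi(x_i)e^{\beta x_i}\cdot\sum_i e^{-\beta x_i}$, whose finiteness is the same condition for every pool of at least two items. We have no such formula for additive uniform or Gaussian noise. To our knowledge, the resulting dependence on the pool size is new.

## 3 Model

There are $m\ge2$ items, and one item $a_t$ is served at each step. The interests $\mu_t(a)$ lie in $\delta\mathbb Z$ for a fixed $\delta>0$. The user clicks with probability $\phi(\mu_t(a_t))$, and
$$
\mu_{t+1}(a_t)-\mu_t(a_t)=\begin{cases}-\delta&\text{after a click,}\\+\delta&\text{otherwise.}\end{cases}
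$$
The other interests do not change. The function $\phi:\mathbb R\to(0,1)$ is strictly increasing, with $\phi(-\mu)=1-\phi(\mu)$. For logistic $\phi$, this is the simulated user of Jiang et al. with $\delta(a)=-\delta$ for all $a$.

The *noisy oracle* serves the item that maximizes $\mu_t(a)+\eta_t(a)$, where the $\eta_t(a)$ are i.i.d. For independent copies $\eta,\eta'$ of the noise, let $G(j)=\mathbb P(\eta-\eta'>j\delta)$. We make two assumptions.

* **(A1)** $\phi(-\mu)=O(\mu^{-4})$ as $\mu\to\infty$.
* **(A2)** The noise has a symmetric log-concave density, $G(1)>0$, and $G(j+1)\le Cj^{-4}G(j)$ for $j\ge1$.

Assumption (A2) covers Gaussian noise, and uniform noise on $[-\epsilon,\epsilon]$ with $\epsilon>\delta/2$. Narrower uniform noise only breaks ties.

Jiang et al. call $\mu_t$ *weakly degenerate* if $\|\mu_t-\mu_0\|_2$ is almost surely unbounded, and *strongly degenerate* if it tends to infinity almost surely. We also need the notion that lies between these. We call $\mu_t$ *degenerate in probability* if
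$$
\mathbb P(\|\mu_t-\mu_0\|_2\le B)\to0\qquad\text{for every }B.
$$
We call $\mu_t$ *stable* if its laws are tight.

## 4 User Interest Dynamics – A Stable User

Define the *depth* of an item as $x=-\mu/\delta\in\mathbb Z$. When served, the item *sinks* to $x+1$ with probability $u(x)=\phi(-\delta x)$, and *rises* to $x-1$ with probability $d(x)=1-u(x)$. This chain has a symmetric equilibrium law $\pi$, given by $\pi(x)u(x)=\pi(x+1)d(x+1)$. Writing $\asymp$ for equality up to constant factors, (A1) gives
$$
\pi(y)\asymp\prod_{j=1}^{y-1}\frac{u(j)}{d(j)}\asymp\prod_{j=0}^{y-1}u(j),\qquad y\ge1. \tag{1}
$$

Under uniformly random recommendations, $\pi^{\otimes m}$ is stationary and the user is stable. Weak degeneracy nevertheless holds under every recommender system, because some item is served infinitely often and then visits every depth. So weak degeneracy cannot distinguish between systems here. The stronger notions can.

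**Proposition 1 (no exploration).** *Under the noiseless oracle, with any rule for ties, $\mu_t$ is strongly degenerate.*

*Proof.* An item of maximal depth is served only when all depths are equal. Since $m\ge2$, the maximal depth never decreases. It is also almost surely unbounded. ∎

This degeneracy does not show in engagement statistics. Apply the ergodic theorem to the successive servings of each item. Under every system, the empirical law of the served depth converges to $\pi$, and the click rate converges to $1/2$.

## 5 System Design Role – Noise and Pool Size

**An Exact Criterion.** Let $\xi_0,\xi_1,\dots$ be independent copies of $\eta/\delta$. An item at depth $y$ beats items at depths $x_1,\dots,x_k$ with probability
$$
w(y\mid x_1,\dots,x_k)=\mathbb P(y+\xi_0<x_i+\xi_i\text{ for all }i\le k).
$$
On $\mathbb N=\{0,1,\dots\}$, set $r_0=1$ and define
$$
f_k(y)=\frac{\pi(y)}{r_{k-1}(y)},\qquad
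r_k(y)=\sum_{x\in\mathbb N^k}f_1(x_1)\cdots f_k(x_k)\,w(y\mid x). \tag{2}
$$
The recursion continues as long as the $f_k$ are summable. The *critical pool size* is
$$
m^*=\sup\{k:\ f_1,\dots,f_k\text{ are summable}\}.
$$

**Theorem 2 (stability criterion).** *Assume (A1) and (A2). Under the noisy oracle, $\mu_t$ is stable if $m\le m^*$, and degenerate in probability if $m>m^*$.*

Intuitively, $f_k(y)$ is the share of time that the user's $k$-th favorite item spends at depth $y$. It arrives there at a rate of order $\pi(y)$. It then waits until it beats $k-1$ better items, which happens at a rate of order $r_{k-1}(y)$. The proof is in Appendix A.

**Shape of the Noise.** For $p>1$, consider
$$
\phi(\mu)=\frac1{1+\exp(-\operatorname{sgn}(\mu)|\mu|^{p-1})}. \tag{3}
$$
Then $-\log\pi(y)\sim\delta^{p-1}y^p/p$, and $p=2$ is the logistic user.

**Theorem 3 (critical pool size).** *Let $\phi$ be given by (3).*

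1. *If the noise has bounded support and satisfies (A2), then $m^*=\lceil p\rceil$.*
2. *If the noise has density proportional to $e^{-|z/\epsilon|^q}$ with $1<q\le p$, then $m^*=\infty$ for every $\epsilon>0$.*
3. *If it has this density with $q>p$, put $\gamma=(q-p)/(q-1)$. Then for every $\epsilon>0$,*
$$
\min\{\lceil p/\gamma\rceil,\ \lceil2/\gamma\rceil-1\}\le m^*\le\lceil p/\gamma\rceil .
$$

The proof is in Appendix B. In this family, every pool is stable if and only if $q\le p$. The two bounds in part 3 coincide when $q\le2$, and differ by at most one when $p\le2$.

For the logistic user, Proposition 1 and part 1 show that three or more items degenerate in probability under $U([-\epsilon,\epsilon])$ noise, for every $\epsilon$. Gaussian noise of any variance gives $m^*=\infty$. Truncating that Gaussian at any level makes three items degenerate again.

**The Effect of One More Item.** Suppose that the noise can overturn a gap of at most $h$ steps. Then (2) gives roughly $f_{k+1}(y)\approx f_k(y)/f_k(y-h)$, so each additional item differentiates the exponent once. For the logistic user,
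$$
f_1(y)\asymp e^{-\delta y(y-1)/2},\qquad f_2(y)\asymp e^{-\delta hy},\qquad f_3(y)\asymp1 .
$$
A larger $h$ makes $f_2$ decay faster, so the second item recovers sooner. This makes it harder for the third item to win, and the two effects cancel.

## 6 Conclusion

A recommender system can make a stable user degenerate merely through the order in which it serves items. For the noisy oracle we determined exactly when this happens. In the family of Theorem 3, exploration protects every finite pool precisely when the tail exponent of the noise is no larger than that of the user. Increasing the scale of a lighter-tailed noise is no substitute.

Our model has identical items on a common lattice, one recommendation per step, and no recovery of unserved items. The degeneracy is also slow. For (3), the Borel–Cantelli lemma gives $\|\mu_t\|_2=O((\log t)^{1/p})$ almost surely under every system. We have not determined whether the degeneracy above $m^*$ can be strong, nor closed the gap in part 3 of Theorem 3.

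## References

Bak, P., and Sneppen, K. 1993. Punctuated equilibrium and criticality in a simple model of evolution. *Physical Review Letters* 71.

Bouchaud, J.-P. 1992. Weak ergodicity breaking and aging in disordered systems. *Journal de Physique I* 2.

Dean, S., and Morgenstern, J. 2022. Preference dynamics under personalized recommendations. arXiv:2205.13026.

Grinfeld, M.; Knight, P. A.; and Wade, A. R. 2012. Rank-driven Markov processes. arXiv:1106.4194.

Head, D. A. 2000. Temperature scaling, glassiness and stationarity in the Bak–Sneppen model. arXiv:cond-mat/9910207.

Jiang, R.; Chiappa, S.; Lattimore, T.; György, A.; and Kohli, P. 2019. Degenerate feedback loops in recommender systems. In *AIES*. arXiv:1902.10730.

Kalimeris, D.; Bhagat, S.; Kalyanaraman, S.; and Weinsberg, U. 2021. Preference amplification in recommender systems. In *KDD*.

Khritankov, A. S., and Pilkevich, A. A. 2021. Existence conditions for hidden feedback loops in online recommender systems. arXiv:2109.05278.

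Peres, Y.; Popov, S.; and Sousi, P. 2013. Self-interacting random walks. arXiv:1203.3459.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9.

## Appendix A: Proof of Theorem 2

Constants $c,C>0$ may change from line to line. They may depend on $m$, $\phi$, $\delta$ and the noise, but never on a depth or a starting state. For real $s$ we write $F_k(s)=\sum_{x\in\mathbb N,\,x\ge s}f_k(x)$. Let $g$ be the density of $\xi_0$. Then
$$
r_k(y)=\int\Phi_1(s)\cdots\Phi_k(s)\,g(s-y)\,ds,\qquad
\Phi_i(s)=\sum_{x\ge0}f_i(x)\,\mathbb P(x+\xi_0>s). \tag{4}
$$
The functions $r_k$ and $\Phi_i$ are positive and non-increasing.

### A.1 Properties of the Recursion

**Lemma 4.** *Let $k\ge1$ and let $f_1,\dots,f_k$ be summable.*

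*(a) The ratio $f_{k+1}/f_k=r_{k-1}/r_k$ is non-decreasing.*

*(b) For $y\ge1$, $r_k(y+1)\le Cy^{-4}r_k(y)$.*

*(c) If $f_{k+1}$ is also summable, then for $y\ge1$,*
$$
\sum_{0\le z_1\le\dots\le z_k<y}\ \prod_{i\le k}f_i(z_i)\,w(y\mid z)\ge c\,r_k(y).
$$

*Proof.* (a) By (4), $r_k(y)/r_{k-1}(y)$ is the mean of $\Phi_k$ under the density proportional to $\Phi_1(s)\cdots\Phi_{k-1}(s)g(s-y)$. Since $g$ is log-concave, these densities have monotone likelihood ratio, so they increase stochastically with $y$. The claim follows because $\Phi_k$ is non-increasing.

(b) By (a), $r_k/r_1$ is non-increasing, so it suffices to treat $r_1(y+1)=\sum_{x\ge0}\pi(x)G(y+1-x)$. For $x\le y/2$, use $G(y+1-x)\le Cy^{-4}G(y-x)$. For $x>y/2$, use $\pi(x)\le Cy^{-4}\pi(x-1)$ and shift the index.

(c) By (a), sorting $x$ increasingly cannot decrease $\prod_if_i(x_i)$. Since $w$ is symmetric in $x$, the sum over all sorted $z$ is at least $r_k(y)/k!$. The terms with $z_k\ge y$ contribute at most $r_{k-1}(y)F_k(y)$, which by (a) is at most $r_k(y)F_{k+1}(y)=o(r_k(y))$. This proves the claim for large $y$. For the remaining $y$, the term $z=(y-1,\dots,y-1)$ is positive because $G(1)>0$. ∎

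### A.2 Ranks and Cycles

An item within distance one of the smallest depth is served with probability at least $G(1)^{m-1}$, by Jensen's inequality. It follows that the depths form an irreducible chain on $\mathbb Z^m$. Indeed, repeatedly sinking a shallowest item makes all depths equal. Equal depths can be moved in either direction, one item at a time. Any state is reached from a constant state by raising the items in rounds and leaving each behind at its target.

An irreducible chain is tight if it is positive recurrent. Otherwise its probability of being in any given finite set tends to zero. So we must show that positive recurrence is equivalent to $m\le m^*$.

Sort the depths as $x_1\le\dots\le x_m$, and call the indices *ranks*. The sorted vector is again a Markov chain. Let $\sigma_i$ be the probability that rank $i$ is served, so that $\sigma_1\ge\dots\ge\sigma_m$ and $\sigma_1\ge1/m$. A *block* is a maximal set of ranks of equal depth. When a member of a block at depth $j$ is served, either the last rank of the block sinks, with probability $u(j)$, or its first rank rises.

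Let $\Omega_k=\{x_1=\dots=x_k=0\}$, and let $\tau_k$ be the first time $t\ge1$ in $\Omega_k$. A *$k$-cycle* runs from one visit to $\Omega_k$ to the next. A $0$-cycle is a single step. Let $\zeta_k$ be the first time at which $(x_{k+1},\dots,x_m)$ differs from its initial value.

Ranks above $k$ can move during a $k$-cycle, and we control this with a weight. Put $\lambda(j)=1/(j^2u(j))$. By (A1), there is $Y_0\ge1$ such that $\lambda(j)\ge1$ for $j\ge Y_0$. For $Y\ge Y_0$, the weight $W_t^{k,Y}$ starts at $1$ and is multiplied by $\lambda(j)$ whenever a rank above $k$ sinks from a depth $j\ge Y$.

**Lemma 5.** *Let $0\le k\le m$ and let $f_1,\dots,f_k$ be summable. There is $Y_k\ge Y_0$ such that the following hold from every state in $\Omega_k$.*

*$(U_k)$ For all non-decreasing $\psi_1,\dots,\psi_k:\mathbb Z\to[0,\infty)$,*
$$
\mathbb E\sum_{t<\tau_k}W_t^{k,Y_k}\prod_{i\le k}\psi_i(x_i(t))\le C\prod_{i\le k}\sum_{y\ge0}f_i(y)\psi_i(y).
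$$

*$(L_k)$ If $k<m$ and $0\le z_1\le\dots\le z_k\le x_{k+1}(0)$, then*
$$
\mathbb E\sum_{t<\tau_k\wedge\zeta_k}\mathbf 1\{x_i(t)=z_i\text{ for all }i\le k\}\ge c\prod_{i\le k}f_i(z_i).
$$

We first record two consequences for $k<m$. Given the state, the probability that a rank above $k$ moves from a depth at least $y$ is at most $m\,w(y\mid x_1,\dots,x_k)$. This is an average over $\xi_0$ of products of non-decreasing functions. Hence $(U_k)$ gives
$$
\mathbb E\sum_{t<\tau_k}W_t^{k,Y_k}\,\mathbf 1\{\text{at step }t\text{ a rank above }k\text{ moves from a depth}\ge y\}\le C\,r_k(y). \tag{5}
$$

Next, suppose that $f_{k+1}$ is summable and $x_{k+1}(0)=y\ge1$. We have $\sigma_{k+1}\ge w(x_{k+1}\mid x_1,\dots,x_k)/m$, since $\sigma_{k+1}$ is the largest of $\sigma_{k+1},\dots,\sigma_m$. If $x_k<x_{k+1}=y$, serving rank $k+1$ makes it rise with probability at least $1/2$. So $(L_k)$ and Lemma 4(c) give
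$$
\mathbb P(\zeta_k\le\tau_k,\text{ and the change at }\zeta_k\text{ is a rise of rank }k+1)\ge c\,r_k(y). \tag{6}
$$

For $k=0$, both Lemma 5 and (6) are immediate. Now let $k\ge1$ and assume Lemma 5 for $k-1$. Since $f_k$ is summable, (5) and (6) hold for $k-1$.

### A.3 Proof of $(U_k)$

Let $Y\ge Y_{k-1}$ be large, and write $W=W^{k,Y}$. Let $0=T_0<T_1<\cdots$ be the visits to $\Omega_{k-1}$. Fix $I\ge1$, put $T=\tau_k\wedge T_I$, and define
$$
n(y)=\mathbb E\sum_{i:\,T_i<T}W_{T_i}\mathbf 1\{x_k(T_i)=y\},\qquad n=\sum_yn(y),\qquad\ell=\mathbb E\sum_{t<T}W_t .
$$
The constants below do not depend on $Y$ or $I$.

Let $\kappa_t$ be the conditional mean of $W_{t+1}/W_t-1$ given the past. The weight changes only when a rank of depth $j\ge Y\vee x_k$ is served, and $u(j)\lambda(j)=j^{-2}$. Therefore
$$
\kappa_t\le Y^{-2},\qquad\kappa_t\le m\sigma_k\,(Y\vee x_k)^{-2}. \tag{7}
$$
Over a $(k-1)$-cycle, $W$ grows by no larger a factor than $W^{k-1,Y_{k-1}}$ does. So $(U_{k-1})$ gives $\ell\le Cn$. Together with (7), it also gives $\mathbb EW_{T_{i+1}}\le C\,\mathbb EW_{T_i}$. Hence $n$ and $\ell$ are finite.

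**Step 1: crossings.** Let $R(j)$ be the expected sum of $W_t$ over the steps $t<T$ at which one of the ranks $1,\dots,k$ rises from depth $j$. Define $S(j)$ in the same way for sinks, and put $\bar R(j)=\sum_{i\ge j}R(i)\le\ell$. If the last rank of a block is at most $k$, so is its first rank. Hence
$$
S(j)\le\frac{u(j)}{d(j)}R(j)\quad(j\ge1),\qquad S(0)\le\ell. \tag{8}
$$

For $j\ge1$, let $A_j(t)$ count the ranks $i\le k$ with $x_i(t)\ge j$. It starts at zero and never changes at the same step as $W$. Telescoping $\mathbb E[W_TA_j(T)]\ge0$ gives
$$
R(j)\le S(j-1)+k\,\mathbb E\sum_{t<T}W_t\kappa_t\mathbf 1\{x_k(t)\ge j\}.
$$
Serving rank $k$ at a depth $i\ge1$ makes one of the first $k$ ranks rise with probability at least $1/2$. So $\mathbb E\sum_{t<T}W_t\sigma_k\mathbf 1\{x_k(t)=i\}\le2R(i)$, and (7) yields
$$
R(j)\le S(j-1)+C(Y\vee j)^{-2}\bar R(j). \tag{9}
$$

Summing (9) over the indices above $j$ and using (8), we get
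$$
\bar R(j+1)\le\big(u(1)/d(1)+C/Y\big)\bar R(j).
$$
Since $u(1)<d(1)$, this implies $\bar R(j)\le CR(j)$ for large $Y$. Then (9) gives $R(j)\le(1+C(Y\vee j)^{-2})S(j-1)$. Iterating with (8) and (1), we obtain $R(j)\le C\pi(j)n$.

**Step 2: counting cycles.** By (6), a $(k-1)$-cycle that starts with $x_k=y\ge1$ contains a rise of rank $k$ from $y$ with probability at least $c\,r_{k-1}(y)$. The weight is non-decreasing, and $T$ is one of the $T_i$. Thus $R(y)\ge c\,r_{k-1}(y)n(y)$, and so
$$
n(y)\le Cf_k(|y|)\,n\qquad(y\ne0). \tag{10}
$$

Negative $y$ occur only for $k=1$, where (10) follows from the mirror image of Step 1. Let $A_j$ count all ranks at depth at most $-j$. Let $R(j)$ and $S(j)$ be the weighted counts of moves from $-j$ toward and away from zero. Then (8) holds because $u(-j)=d(j)$. When $x_1<0$, we have $\sigma_1\ge1/m$ and
$$
\kappa_t\le mG(Y+|x_1|)\le C(Y\vee|x_1|)^{-2},
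$$
so (9) holds too. Hence $n(-j)\le2mR(j)\le C\pi(j)n$.

**Step 3: closing the bound.** Since $f_k$ is summable, (10) gives a constant $B$ with $\sum_{|y|>B}n(y)\le n/2$. Also $n(0)=1$.

From a state in $\Omega_{k-1}$ with $1\le|x_k|\le B$, the chain reaches $\Omega_k$ within a bounded number $M$ of steps with probability at least $c$. If $x_k>0$, sink the first $k-1$ ranks to depth $x_k$, and then raise the first $k$ ranks in rounds. If $k=1$ and $x_1<0$, keep sinking a shallowest item. It follows that
$$
c\sum_{1\le|y|\le B}n(y)\le\mathbb E\sum_{i:\,T-M\le T_i<T}W_{T_i}\le M\,\mathbb EW_T\le M(1+\ell/Y^2).
$$
Thus $n\le C(1+n/Y^2)$. We fix $Y=Y_k$ so large that this forces $n\le C$, and let $I\to\infty$. For the whole $k$-cycle we obtain
$$
n(y)\le Cf_k(|y|). \tag{11}
$$

**Step 4: the product bound.** For $k=1$, (11) is already $(U_1)$, because $\psi_1(-y)\le\psi_1(y)$ for $y\ge0$. Let $k\ge2$. Let $\Lambda(y',y)$ be the product of $\lambda(j)$ over $y'\le j<y$ with $j\ge Y_{k-1}$.

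Consider a $(k-1)$-cycle that starts at time $T_i$ with $x_k=y'$. To reach $y>y'$, rank $k$ must sink from each of the depths $y',\dots,y-1$. These sinks are counted by $W^{k-1,Y_{k-1}}$ but not by $W$. As $\psi_k$ is non-decreasing, throughout this cycle
$$
\frac{W_t}{W_{T_i}}\,\psi_k(x_k(t))\le\frac{W_t^{k-1,Y_{k-1}}}{W_{T_i}^{k-1,Y_{k-1}}}\sum_{y\ge y'}\frac{\psi_k(y)}{\Lambda(y',y)} .
$$
Apply $(U_{k-1})$ to each cycle and use (11). It remains to check that
$$
\sum_{0\le y'\le y}\frac{f_k(y')}{\Lambda(y',y)}\le Cf_k(y).
$$
This holds because, by Lemma 4(b), the ratio of consecutive terms is, for large $j$,
$$
\frac{f_k(j)}{\lambda(j)f_k(j+1)}=j^2d(j+1)\frac{r_{k-1}(j+1)}{r_{k-1}(j)}=O(j^{-2}).
$$
This proves $(U_k)$. ∎

### A.4 Proof of $(L_k)$

Write $z=z_k$. If $z=0$, the term $t=0$ suffices, so let $z\ge1$.

For $k=1$, let rank $1$ sink $z$ times in a row. At depth $j<z$ it is served with probability at least $\max\{1/m,\,1-mG(z-j)\}$. The product of these bounds is at least $c$, so by (1) the path has probability at least $c\pi(z)$.

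Let $k\ge2$, and let $o_j$ be the state $(0,\dots,0,j,x_{k+1}(0),\dots,x_m(0))$. We claim that the chain reaches $o_z$ before $\tau_k\wedge\zeta_k$ with probability at least $c\pi(z)$.

Fix a large constant $j_0\ge Y_{k-1}$. The chain reaches $o_{z\wedge j_0}$ before $\tau_k\wedge\zeta_k$ with probability at least $c$: sink the first $k$ ranks to that depth, and raise the first $k-1$ ranks in rounds.

For $j_0\le j<z$, consider one $(k-1)$-cycle from $o_j$, and the first change of $(x_k,\dots,x_m)$ within it, if there is one. Let $\alpha$, $\beta$ and $\chi$ be the probabilities that this change is a sink of rank $k$, a rise of rank $k$, or a move of a higher rank. Let $\alpha'$ be the probability that it is a sink of rank $k$ and is followed by another change in the same cycle.

Until the first change, rank $k$ is last in its block. Hence $\alpha\ge u(j)(\alpha+\beta)$. From (6) and (5) for $k-1$,
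$$
\beta\ge c\,r_{k-1}(j),\qquad\chi\le C\,r_{k-1}(j+1),\qquad\lambda(j)\,\alpha'\le C\,r_{k-1}(j+1).
$$
The last bound holds because, after the sink, the weight is at least $\lambda(j)$ and the ranks $k,\dots,m$ all have depth at least $j+1$.

A cycle without a change returns to $o_j$. So the probability of going from $o_j$ to $o_{j+1}$ with exactly one change is
$$
\frac{\alpha-\alpha'}{\alpha+\beta+\chi}\ge u(j)\Big(1-Cj^2\frac{r_{k-1}(j+1)}{r_{k-1}(j)}\Big)\ge u(j)(1-Cj^{-2}).
$$
Multiplying over $j$ and using (1) proves the claim.

By (5), a $(k-1)$-cycle from $o_z$ changes $(x_k,\dots,x_m)$ with probability at most $Cr_{k-1}(z)$. So the expected number of cycles started at $o_z$ before the first change is at least $c/r_{k-1}(z)$. By $(L_{k-1})$, each contributes at least $c\prod_{i<k}f_i(z_i)$ expected visits. Since $\pi(z)/r_{k-1}(z)=f_k(z)$, this proves $(L_k)$ and completes the proof of Lemma 5. ∎

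### A.5 Stability and Degeneracy

If $m\le m^*$, then $(U_m)$ with all $\psi_i=1$ gives $\mathbb E\tau_m<\infty$. The origin is therefore positive recurrent.

Now let $k=m^*<m$, and suppose that the sorted chain has a stationary law $\rho$. Let $b(y)$ be the stationary rate at which rank $m$ rises from $y$. This equals the rate at which it sinks from $y-1$. Since rank $m$ is always last in its block,
$$
b(y+1)\ge\frac{u(y)}{d(y)}\,b(y).
$$
Also $b(1)>0$, so $b(y)\ge c\pi(y)$ for $y\ge1$. The total rate of rises from $y$, over all ranks, satisfies the same recursion with equality. Hence $b(y)\asymp\pi(y)$.

By the cycle formula for stationary chains,
$$
b(y)=\sum_{x\in\Omega_k}\rho(x)\,\mathbb E_x[\text{number of rises of rank }m\text{ from }y\text{ in the first }k\text{-cycle}].
$$
For large $y$, classify these rises by the preceding move of rank $m$ in the same cycle.

* There is no such move. Then the cycle began with $x_m=y$, and by (5) the contribution is at most $C\rho(x_m=y)\,r_k(y)$.
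* It was a sink from $y-1$. Then the weight is at least $\lambda(y-1)$, and by (5) the contribution is at most $Cr_k(y)/\lambda(y-1)\le Cy^{-2}r_k(y)$.
* It was a rise from $y+1$. The contribution is at most $b(y+1)=o(\pi(y))$.

Therefore, for large $y$,
$$
f_{k+1}(y)=\frac{\pi(y)}{r_k(y)}\le C\big(\rho(x_m=y)+y^{-2}\big).
$$
So $f_{k+1}$ is summable, which contradicts $k=m^*$. ∎

## Appendix B: Proof of Theorem 3

By (1) and (3), $\pi(y)\asymp e^{-V(y)}$, where $V(y)=\delta^{p-1}\sum_{0\le j<y}j^{p-1}$. In parts 2 and 3, $g\propto e^{-H}$ with $H(z)=\nu|z|^q$ for some $\nu>0$. Then $G$ is log-concave and $G(j)\le Ce^{-cj^q}$. Hence $G(j+1)/G(j)\le Ce^{-cj^{q-1}}$, and (A2) holds. In this appendix constants may also depend on $k$.

### B.1 Upper Bounds on $m^*$

We treat parts 1 and 3 together, with $\gamma=1$ for bounded noise. Consider a term of $r_k(y)$ in (2) with $D=y-\min_ix_i\ge1$. We compare it with the term at $x^+=(x_i\vee y)_{i\le k}$.

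For $0\le x<y$ we have $f_i(x)/f_i(x+1)\le\pi(x)/\pi(x+1)\le e^{Cy^{p-1}}$. Moreover, $w(y\mid x)\le G(D)$ and $w(y\mid x^+)\ge1/(k+1)$. For a given $D$, each $x^+$ arises from at most $(D+1)^k$ vectors $x$. So the terms with $D>My^{1-\gamma}$ contribute at most
$$
r_k(y)\sum_{D>My^{1-\gamma}}(k+1)(D+1)^ke^{CDy^{p-1}}G(D).
$$
For a large constant $M$, this is at most $r_k(y)/2$. For bounded noise the sum vanishes. In part 3 we use $G(D)\le Ce^{-cD^q}$ and $(1-\gamma)(q-1)=p-1$.

The other terms sum to at most $r_{k-1}(y)F_k(y-My^{1-\gamma})$. Hence
$$
f_k(y)\le2F_k(y-My^{1-\gamma})\,f_{k+1}(y).
$$

Suppose that $f_1,\dots,f_m$ are summable, and let $k<m$. The function $y-My^{1-\gamma}$ is eventually increasing. Summing the last inequality therefore gives, for all large real $y$,
$$
F_k(y)\le2F_k(y-My^{1-\gamma})\,F_{k+1}(y).
$$
We can iterate this at least $y^\gamma/(2M)$ times at arguments in $[y/2,y]$. So for large $y$,
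$$
F_k(y)\le F_k(0)\,\big(2F_{k+1}(y/2)\big)^{y^\gamma/(2M)} .
$$
Starting from $F_m(y)\to0$ and descending in $k$, we obtain $-\log F_1(y)/y^{(m-1)\gamma}\to\infty$. But $-\log F_1(y)=O(y^p)$. Thus $(m-1)\gamma<p$, which means $m\le\lceil p/\gamma\rceil$.

### B.2 Bounded Noise

Let $h\ge1$ be the largest integer with $G(h)>0$. Then $w(y\mid x)=0$ if some $x_i<y-h$, and $w(y\mid x)\ge G(h)^k$ otherwise. So $r_k(y)\asymp\prod_{i\le k}F_i(y-h)$, and
$$
f_{k+1}(y)\asymp f_k(y)/F_k(y-h). \tag{12}
$$

Write $\Delta v(y)=v(y)-v(y-h)$, so that $\Delta V(y)=\delta^{p-1}\sum_{i=1}^h(y-i)^{p-1}$. Expressing further differences as integrals of derivatives shows the following. If $k-1<p$, then $\Delta^{k-1}V$ is eventually increasing and asymptotic to a positive multiple of $y^{p-k+1}$.

Suppose that $k-1<p$ and $-\log f_k=\Delta^{k-1}V+O(\log y)$, as holds for $k=1$. Then $f_k$ is summable, and $-\log F_k$ satisfies the same estimate. By (12), $-\log f_{k+1}=\Delta^kV+O(\log y)$. By induction, $f_k$ is summable for every $k\le\lceil p\rceil$. This proves part 1.

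### B.3 Noise with $q\le p$

If $q<p$, then (4) gives $r_k(y)\ge c\,\mathbb P(\xi_0<-y)=e^{-O(y^q)}$. So every $f_{k+1}=\pi/r_k$ is summable.

Let $q=p$. For $a\ge0$, put
$$
a^\flat=\min_{0\le t\le1}\{at^p+\nu(1-t)^p\}.
$$
Then $0<a^\flat<a$ for $a>0$, and $(a+a')^\flat\le a^\flat+a'$.

Suppose that $-\log f_i(y)\sim c_iy^p$ with $c_i>0$ for all $i\le k$, as holds for $k=1$. Laplace's method in (4) gives $-\log\Phi_i(s)\sim c_i^\flat s^p$, and then $-\log r_k(y)\sim(\sum_{i\le k}c_i^\flat)^\flat y^p$. So $-y^{-p}\log f_{k+1}(y)$ converges to
$$
c_{k+1}=c_1-\Big(\sum_{i\le k}c_i^\flat\Big)^\flat\ge c_1-\Big(\sum_{i<k}c_i^\flat\Big)^\flat-c_k^\flat=c_k-c_k^\flat>0 .
$$
This proves part 2 by induction.

### B.4 The Lower Bound for $q>p$

Put $p_k=p-(k-1)\gamma$. We first solve a continuous version of (2), and then bound the lattice error.

**The Continuous Recursion.** By the Euler–Maclaurin formula, $V=V_1+O(1)$, where $V_1$ is a finite linear combination of positive powers of $y$. For continuous $v$ on $[0,\infty)$, define
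$$
\mathcal Tv(y)=\min_{0\le x\le y}\{v(x)+H(y-x)\},\qquad\Psi_k=\sum_{i\le k}\mathcal TV_i,\qquad V_{k+1}=V_1-\mathcal T\Psi_k .
$$

These functions are first-order definable in the real field with exponentiation, which is o-minimal (Wilkie 1996). Every function of one variable definable in such a structure is eventually twice differentiable and monotone (van den Dries 1998). Derivatives and quotients are again definable, so they have limits in $[-\infty,\infty]$. L'Hôpital's rule then shows that a definable $v\sim cy^a$ with $c,a>0$ satisfies $v'\sim cay^{a-1}$ and $v''=O(y^{a-2})$.

Take such a $v$ with $a\le p$, let $x$ be a minimizer in $\mathcal Tv(y)$, and put $z=y-x$. Since $q>p$, we have $z=o(y)$, and $H'(z)=v'(y-z)$ for large $y$. Hence
$$
z\sim\Big(\frac{v'(y)}{\nu q}\Big)^{1/(q-1)},\qquad v(y)-\mathcal Tv(y)\sim\Big(1-\frac1q\Big)z\,v'(y). \tag{13}
$$
If $v\sim V_1$, then $z\sim z_*(y)$, where $z_*$ is a fixed positive multiple of $y^{1-\gamma}$. If $a<p$, then $z=o(z_*)$.

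We claim that $V_k\sim c_ky^{p_k}$ with $c_k>0$ whenever $p_k>0$. This is clear for $k=1$. Applying (13) twice gives $V_2\sim2(1-1/q)z_*V_1'$.

For $k\ge2$, we have $V_{k+1}=V_k-(\mathcal T\Psi_k-\mathcal T\Psi_{k-1})$. At $y$, the bracket lies between $\mathcal TV_k(s)$ and $\mathcal TV_k(s')$, where $s$ and $s'$ are minimizers for $\mathcal T\Psi_k(y)$ and $\mathcal T\Psi_{k-1}(y)$. Since $\Psi_k\sim\Psi_{k-1}\sim V_1$, both $y-s$ and $y-s'$ are asymptotic to $z_*$. By (13), $V_k-\mathcal TV_k=o(z_*V_k')$. So $V_{k+1}\sim z_*V_k'$, which proves the claim.

**The Lattice Error.** Let $e=\max\{0,p-2+\gamma\}$ and $\mathcal E(y)=\log(y+2)+(y+1)^e$. Suppose that $p_k>e$ and that $-\log f_i=V_i+O(\mathcal E)$ for all $i\le k$, as holds for $k=1$. Then these $f_i$ are summable. We show that
$$
-\log\Phi_i(s)=\mathcal TV_i(s)+O(\mathcal E(s)),\qquad s\ge0 . \tag{14}
$$

For $z\ge0$ we have $-\log\mathbb P(\xi_0>z)=H(z)+O(\log(z+2))$. So each term of $\Phi_i(s)$ with $x\le s$ is at most $\exp(-\mathcal TV_i(s)+O(\mathcal E(s)))$. The terms with $x>s$ sum to at most $\exp(-V_i(s)+O(\mathcal E(s)))$, and $V_i\ge\mathcal TV_i$. This bounds $\Phi_i$ from above.

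To bound it from below, round the minimizer down to an integer. The first-order terms cancel. The remaining cost is
$$
O\big(1+s^{p-2}+s^{(1-\gamma)\max\{q-2,0\}}\big),
$$
which is $O(\mathcal E(s))$ because $(1-\gamma)(q-2)=p-2+\gamma$. This proves (14).

Now insert (14) into (4). The range $s<0$ contributes at most $C\exp(-cy^q)$. The range $s>y$ contributes at most $\prod_i\Phi_i(y)$. Together with the range $0\le s\le y$, this gives $r_k(y)\le\exp(-\mathcal T\Psi_k(y)+O(\mathcal E(y)))$. An interval of length $y^{-q}$ around the minimizer gives the matching lower bound. Hence $-\log f_{k+1}=V_{k+1}+O(\mathcal E)$.

By induction, $f_1,\dots,f_m$ are summable whenever $p_m>e$. This condition says that $(m-1)\gamma<p$ and $m\gamma<2$, which is the lower bound in part 3. ∎
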